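# A Coupling Proof of Capacity Region Continuity for the Compound Broadcast Channel with Confidential Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grigorescu, Boche, Schaefer and Poor proved that, for finite alphabets and finite uncertainty sets, the strong secrecy capacity region of the compound *broadcast channel with confidential messages* (BCC) is continuous in the uncertainty set, with an explicit modulus. We give a short proof of their theorem. Like the original, it starts from the known multi-letter description of the region. Two nearby channels are coupled by tossing one biased coin per letter, and a single chain of entropy inequalities then compares their mutual informations at every block length. No telescoping sum and no continuity bound for entropy is needed. The proof gives one quarter of the original bound, for uncertainty sets that may be twice as far apart.

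## I. Introduction

Wyner's wiretap channel [1] showed that channel noise can protect a message from an eavesdropper. In the BCC of Csiszár and Körner [2], the sender also addresses a common message to both receivers. The *compound* BCC models imperfect channel knowledge: one code must be reliable and secure for every channel in a given uncertainty set.

Schaefer and Boche [3] described the capacity region of the compound BCC by a multi-letter formula. Continuity cannot simply be read off from it, because the formula ranges over all block lengths and over auxiliary alphabets of unbounded size. An estimate that is uniform in both is needed.

Boche, Schaefer and Poor [4] obtained such an estimate for the compound wiretap channel. They adapted the Alicki–Fannes inequality [5] and the telescoping argument of Leung and Smith [6], which exchanges the two channels one letter at a time. Grigorescu, Boche, Schaefer and Poor [7] extended this method and proved continuity of the compound BCC capacity region; see also the book chapter [8]. Sharper estimates were later found for quantum channels [9], [10], still by way of telescoping.

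We prove the main theorem of [7], with a better constant, from one short lemma. The lemma couples the two channels at all letters at once. The coupling technique is not ours. Zhang [11] bounded entropy differences by coupling and Fano's inequality; see also Sason [12], and Winter [9], who traces the argument to Csiszár. The closest result is the $n$-letter entropy bound of Polyanskiy and Wu [13, Prop. 8]. Our contribution is to apply this technique directly to conditional mutual information, and to pass from there to the capacity region by one set inclusion. Apart from the basic rules for entropy, the only result we import is the coding theorem of [3], on which [7] also relies.

Section II recalls the model and the coding theorem. Section III defines the distances and contains the whole proof. Section IV discusses the argument and the size of the bound.

*Notation:* Logarithms are binary, $H_2$ is the binary entropy function, and $t^+=\max\{t,0\}$. We write $\mathcal P(\mathcal A)$ for the set of distributions on $\mathcal A$, and $\overline{\operatorname{conv}}$ for the closed convex hull. All random variables have finite range.

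## II. Compound Broadcast Channel with Confidential Messages

Fix finite alphabets $\mathcal X$, $\mathcal Y$ and $\mathcal Z$ for the sender, receiver 1 and receiver 2.

**Definition 1.** A *compound BCC* is a family $\mathfrak W=\{(W_s,V_s):s\in\mathcal S\}$ of channels $W_s:\mathcal X\to\mathcal P(\mathcal Y)$ and $V_s:\mathcal X\to\mathcal P(\mathcal Z)$, indexed by a finite nonempty set $\mathcal S$.

The state $s$ is unknown to the users and stays fixed during a block. The channels act memorylessly, and $Y_s^n$ and $Z_s^n$ denote their outputs for the input $X^n$. The letter $V$ without a subscript always denotes an auxiliary random variable.

### A. Codes

A code of length $n$ has a stochastic encoder, which maps independent uniform messages $M_0\in\mathcal M_0$ and $M_1\in\mathcal M_1$ to $X^n$. It also has two decoders that do not depend on $s$. Receiver 1 decodes $(M_0,M_1)$, and receiver 2 decodes $M_0$.

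**Definition 2.** A pair $(R_0,R_1)\in\mathbb R_+^2$ is *achievable* if there are codes of lengths $n\to\infty$ such that $\liminf_n\frac1n\log|\mathcal M_j|\ge R_j$ for $j=0,1$, and such that both average error probabilities and the leakage $I(M_1;Z_s^n)$ tend to zero for every $s\in\mathcal S$. The *capacity region* $\mathcal C(\mathfrak W)$ is the closure of the set of achievable pairs.

### B. Capacity Result

For $n\ge1$ and a Markov chain $U-V-X^n-(Y_s^n,Z_s^n)$, put

$$
\begin{aligned}
a(\mathfrak W)&=\frac1n\min_{s\in\mathcal S}\min\{I(U;Y_s^n),\,I(U;Z_s^n)\},\\
b(\mathfrak W)&=\frac1n\Big(\min_{s\in\mathcal S}I(V;Y_s^n|U)-\max_{s\in\mathcal S}I(V;Z_s^n|U)\Big),
\end{aligned}
$$

and define the rectangle

$$
\mathcal R_n(\mathfrak W,U,V,X^n)=\{(R_0,R_1)\in\mathbb R_+^2:\ R_0\le a(\mathfrak W),\ R_1\le b(\mathfrak W)\}.
$$

**Theorem 1** (Schaefer and Boche [3], in the form stated in [7, Thm. 1]). *Every compound BCC satisfies*

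$$
\mathcal C(\mathfrak W)=\overline{\operatorname{conv}}\ \bigcup_{n\ge1}\ \bigcup_{U-V-X^n}\mathcal R_n(\mathfrak W,U,V,X^n).
$$

Since $a(\mathfrak W)$ and $b(\mathfrak W)$ are at most $\log|\mathcal Y|$, the region is compact and convex. It contains the origin.

## III. Continuity of the Capacity Region

### A. Distances between Channels and between Regions

We use the distances of [7]. For two channels $W,\widetilde W:\mathcal X\to\mathcal P(\mathcal Y)$, let

$$
d(W,\widetilde W)=\max_{x\in\mathcal X}\sum_{y\in\mathcal Y}|W(y|x)-\widetilde W(y|x)|,
$$

and likewise for channels with output alphabet $\mathcal Z$.

**Definition 3.** Let $\mathfrak W_1$ and $\mathfrak W_2$ be compound BCCs on the same alphabets, with state sets $\mathcal S_1$ and $\mathcal S_2$. Then $D(\mathfrak W_1,\mathfrak W_2)$ is the least $t\ge0$ such that every marginal channel of either family is within $d$-distance $t$ of some marginal channel of the other family to the same receiver.

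**Definition 4.** For nonempty compact sets $\mathcal R_1,\mathcal R_2\subset\mathbb R_+^2$, the distance $D_R(\mathcal R_1,\mathcal R_2)$ is the least $t\ge0$ such that every point of either set is within $\ell_1$-distance $t$ of the other set.

The modulus of continuity in [7, Thm. 2] is

$$
\delta(\epsilon,|\mathcal Y|,|\mathcal Z|)=12H_2(\epsilon)+4\epsilon\max\{\log|\mathcal Y|,\log|\mathcal Z|\}+4\epsilon\log(|\mathcal Y||\mathcal Z|).
$$

### B. Proof of Continuity

Write $\gamma(\epsilon,k)=H_2(\epsilon)+\epsilon\log k$.

**Lemma 1.** *Let $\epsilon\in(0,1)$, and let $W,\widetilde W:\mathcal X\to\mathcal P(\mathcal Y)$ satisfy $d(W,\widetilde W)\le2\epsilon$. Let $(U,V,X^n)$ have any joint distribution, and let $Y^n$ and $\widetilde Y^n$ be the outputs of $W^n$ and $\widetilde W^n$ for the input $X^n$. Then*

$$
\big|I(V;Y^n|U)-I(V;\widetilde Y^n|U)\big|\le n\,\gamma(\epsilon,|\mathcal Y|).
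$$

*Proof.* For every $x$,

$$
\sum_y\min\{W(y|x),\widetilde W(y|x)\}=1-\frac12\sum_y|W(y|x)-\widetilde W(y|x)|\ge1-\epsilon .
$$

Normalizing this minimum therefore gives a channel $K$ with $(1-\epsilon)K\le\min\{W,\widetilde W\}$ entrywise. Hence there are channels $L$ and $\widetilde L$ with

$$
W=(1-\epsilon)K+\epsilon L,\qquad \widetilde W=(1-\epsilon)K+\epsilon\widetilde L .
$$

Given $(U,V,X^n)$, generate the pairs $(Y_i,\widetilde Y_i)$ independently, each by tossing a coin $T_i$ with $\Pr\{T_i=1\}=\epsilon$.

- If $T_i=0$, draw one letter from $K(\cdot|X_i)$ and use it as both $Y_i$ and $\widetilde Y_i$.
- If $T_i=1$, draw $Y_i$ from $L(\cdot|X_i)$ and $\widetilde Y_i$ from $\widetilde L(\cdot|X_i)$.

Both $(U,V,Y^n)$ and $(U,V,\widetilde Y^n)$ then have the prescribed distributions. Since $Y_i=\widetilde Y_i$ when $T_i=0$,

$$
H(Y_i|\widetilde Y_i)\le H(T_i)+H(Y_i|\widetilde Y_i,T_i)\le H_2(\epsilon)+\epsilon\log|\mathcal Y| .
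$$

By the chain rule, and because conditioning does not increase entropy,

$$
\begin{aligned}
I(V;Y^n|U)-I(V;\widetilde Y^n|U)&\le I(V;Y^n|\widetilde Y^n,U)\\
&\le H(Y^n|\widetilde Y^n)\le\sum_{i=1}^nH(Y_i|\widetilde Y_i)\le n\,\gamma(\epsilon,|\mathcal Y|).
\end{aligned}
$$

Exchanging $W$ and $\widetilde W$ bounds the opposite difference. ∎

**Theorem 2.** *Let $\epsilon\in(0,1)$, and let $\mathfrak W_1$ and $\mathfrak W_2$ be compound BCCs with finite state sets and the same finite alphabets. If $D(\mathfrak W_1,\mathfrak W_2)\le2\epsilon$, then*

$$
D_R\big(\mathcal C(\mathfrak W_1),\mathcal C(\mathfrak W_2)\big)\le\tfrac14\,\delta(\epsilon,|\mathcal Y|,|\mathcal Z|).
$$

*In particular, $D(\mathfrak W_1,\mathfrak W_2)\le\epsilon$ implies $D_R(\mathcal C(\mathfrak W_1),\mathcal C(\mathfrak W_2))\le\delta(\epsilon,|\mathcal Y|,|\mathcal Z|)$, which is [7, Thm. 2].*

*Proof.* Let $\alpha$ be the maximum and $\beta$ the sum of $\gamma(\epsilon,|\mathcal Y|)$ and $\gamma(\epsilon,|\mathcal Z|)$. Then $\alpha+\beta=\delta/4$, so by symmetry it suffices to prove

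$$
\mathcal C(\mathfrak W_1)\subset\mathcal C(\mathfrak W_2)+[0,\alpha]\times[0,\beta].\tag{1}
$$

The right-hand side is a sum of two compact convex sets, so it is closed and convex. By Theorem 1, we only need to show that it contains each point $(R_0,R_1)$ of each rectangle $\mathcal R_n(\mathfrak W_1,U,V,X^n)$.

Every marginal channel of $\mathfrak W_2$ is within $2\epsilon$ of a channel of $\mathfrak W_1$ to the same receiver. Lemma 1 therefore gives

$$
\begin{aligned}
\min_{s\in\mathcal S_2}I(V;Y_s^n|U)&\ge\min_{s\in\mathcal S_1}I(V;Y_s^n|U)-n\gamma(\epsilon,|\mathcal Y|),\\
\max_{s\in\mathcal S_2}I(V;Z_s^n|U)&\le\max_{s\in\mathcal S_1}I(V;Z_s^n|U)+n\gamma(\epsilon,|\mathcal Z|).
\end{aligned}
$$

Applied with $(\text{constant},U)$ in place of $(U,V)$, it also shows that $I(U;Y_s^n)$ and $I(U;Z_s^n)$ are at least $n\,a(\mathfrak W_1)-n\alpha$ for every $s\in\mathcal S_2$. Thus

$$
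a(\mathfrak W_2)\ge R_0-\alpha,\qquad b(\mathfrak W_2)\ge R_1-\beta.\tag{2}
$$

Consider the point $r=\big((R_0-\alpha)^+,(R_1-\beta)^+\big)$. If $b(\mathfrak W_2)\ge0$, then $r\in\mathcal R_n(\mathfrak W_2,U,V,X^n)$ by (2) and $a(\mathfrak W_2)\ge0$. Otherwise, (2) shows that the second coordinate of $r$ is zero. Then $r\in\mathcal R_n(\mathfrak W_2,U,U,X^n)$, since replacing $V$ by $U$ leaves $a$ unchanged and makes $b=0$.

In both cases $r\in\mathcal C(\mathfrak W_2)$ by Theorem 1, and $(R_0,R_1)-r\in[0,\alpha]\times[0,\beta]$. This proves (1). ∎

## IV. Discussion

The proof rests on one observation. Once the two channels are coupled, an observer of $\widetilde Y^n$ can recover $Y^n$ from the coin tosses and from the letters of $Y^n$ at the positions where $T_i=1$. This side information has entropy at most $n\gamma(\epsilon,|\mathcal Y|)$, so it reveals at most that much about any auxiliary variable. This is why the estimate is uniform in the block length and in the auxiliary alphabets.

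Lemma 1 replaces both the conditional entropy bound and the telescoping argument of [7, Lemmas 2 and 3]. The one-sided estimates (2) replace the case analysis of [7, Lemma 4]. The inclusion (1) handles convex combinations and their limits together.

The order of the bound cannot be improved. Let all three alphabets have size $k\ge2$, and let each family have a single state. In $\mathfrak W_1$, both marginal channels are noiseless. In $\mathfrak W_2$, both are the $k$-ary symmetric channel with total error probability $\epsilon$, so that $D(\mathfrak W_1,\mathfrak W_2)=2\epsilon$. Within each family the two marginal channels coincide, so $b=0$ for all auxiliary variables. By Theorem 1, each region is therefore $[0,C]\times\{0\}$, where $C$ is the Shannon capacity of the marginal channel. Hence

$$
D_R\big(\mathcal C(\mathfrak W_1),\mathcal C(\mathfrak W_2)\big)=H_2(\epsilon)+\epsilon\log(k-1),
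$$

while Theorem 2 gives the bound $3H_2(\epsilon)+3\epsilon\log k$. For fixed $k$, the ratio of the bound to the true distance tends to $3$ as $\epsilon\to0$.

Theorem 2 concerns a state that is fixed throughout the block. When the state may change arbitrarily from letter to letter, continuity can fail for codes without common randomness [4], [7].

## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, no. 8, pp. 1355–1387, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, no. 3, pp. 339–348, 1978.

[3] R. F. Schaefer and H. Boche, "Robust broadcasting of common and confidential messages over compound channels: Strong secrecy and decoding performance," *IEEE Trans. Inf. Forensics Security*, vol. 9, no. 10, pp. 1720–1732, 2014.

[4] H. Boche, R. F. Schaefer, and H. V. Poor, "On the continuity of the secrecy capacity of compound and arbitrarily varying wiretap channels," *IEEE Trans. Inf. Forensics Security*, vol. 10, 2015. arXiv:1409.4752.

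[5] R. Alicki and M. Fannes, "Continuity of quantum conditional information," *J. Phys. A*, vol. 37, pp. L55–L57, 2004.

[6] D. Leung and G. Smith, "Continuity of quantum channel capacities," *Commun. Math. Phys.*, vol. 292, pp. 201–215, 2009.

[7] A. Grigorescu, H. Boche, R. F. Schaefer, and H. V. Poor, "Capacity region continuity of the compound broadcast channel with confidential messages," in *Proc. IEEE Inf. Theory Workshop*, 2015. Numbering follows arXiv:1411.0294.

[8] R. F. Schaefer, A. Grigorescu, H. Boche, and H. V. Poor, "Broadcast channels with confidential messages: Channel uncertainty, robustness, and continuity," in *Physical and Data-Link Security Techniques for Future Communication Systems*, M. Baldi and S. Tomasin, Eds. Springer, 2016, pp. 69–93.

[9] A. Winter, "Tight uniform continuity bounds for quantum entropies: Conditional entropy, relative entropy distance and energy constraints," *Commun. Math. Phys.*, vol. 347, pp. 291–313, 2016.

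[10] M. E. Shirokov, "Tight continuity bounds for the quantum conditional mutual information, for the Holevo quantity and for capacities of quantum channels," arXiv:1512.09047.

[11] Z. Zhang, "Estimating mutual information via Kolmogorov distance," *IEEE Trans. Inf. Theory*, vol. 53, no. 9, pp. 3280–3282, 2007.

[12] I. Sason, "Entropy bounds for discrete random variables via maximal coupling," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, pp. 7118–7131, 2013.

[13] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, pp. 3992–4002, 2016. Numbering follows arXiv:1504.04419.
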